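# A short proof that alternating dual stepsizes make multi-block ADMM converge on nonsingular linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao [Gao26] showed that multi-block ADMM converges on the feasibility problem $Ax=b$, with $A$ square and nonsingular, if the sign of the dual step is flipped at every iteration. His proof multiplies two block iteration matrices, cites the convergence of block Gauss–Seidel, and works out the spectrum of the product in a diagonalizable case. We give a short, self-contained proof of the whole theorem that uses no eigenvalues. A primal sweep applies a product $P$ of orthogonal projections with $\|P\|<1$, and a negative step followed by a positive step sends the multiplier $\lambda$ to exactly $P\lambda$. A closed formula for the iterates and a linear rate follow.

## 1 Introduction and background

Shugart and Altschuler [SA25] found that periodically negative stepsizes make gradient descent ascent converge on its classical counterexamples. Gao [Gao26] carried this idea over to the alternating direction method of multipliers (ADMM). The purpose of this note is to prove his theorem in a few lines. The mechanism can already be seen with a single block.

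Let $A$ be square and nonsingular, and consider the problem of minimizing $0$ subject to $Ax=b$. Given a multiplier $\lambda$ and a penalty $\rho>0$, write $r=Ax-b$ and $y=\lambda/\rho$. Completing the square puts the augmented Lagrangian in its usual scaled form [BPC+11]:

$$
\mathcal L(x,\lambda):=\langle\lambda,r\rangle+\frac\rho2\|r\|^2=\frac\rho2\|r+y\|^2-\frac\rho2\|y\|^2. \tag{1}
$$

**A negative step.** Minimizing over all of $x$ gives $r^+=-y$. A negative dual step then gives $y^+=y-r^+=2y$, so the multiplier doubles. Now repeat the minimization and take a positive dual step. We get $r^{++}=-y^+$ and $y^{++}=y^++r^{++}=0$, so the multiplier vanishes.

Two features of this example do not depend on exact minimization.

1. The primal step tries to shorten the vector $r+y$.
2. After a negative dual step, the vector to be shortened is the old multiplier, since $r^++y^+=y$. The next positive dual step stores the shortened vector as the new multiplier, since $y^{++}=r^{++}+y^+$.

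This suggests a question.

*Are these two facts enough when the primal step is just one sweep over the blocks?*

We show that they are.

### 1.1 Multi-block ADMM

Split $A=(A_1,\dots,A_m)$ into column blocks, and split $x=(x_1,\dots,x_m)$ accordingly. The method of [Gao26] runs, for $k=1,2,\dots$,

$$
\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\ \mathcal L(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\qquad i=1,\dots,m,\\
\lambda^{k+1}&=\lambda^k+(-1)^k\rho\,(Ax^{k+1}-b).
\end{aligned}\tag{2}
$$

Each $A_i$ has independent columns, so each minimizer is unique. Without the factor $(-1)^k$, this is the direct multi-block extension of ADMM, which can diverge for a nonsingular $3\times3$ matrix with three blocks [CHYY16].

**Theorem 1** ([Gao26, Theorem 1], with a rate). *Let $A\in\mathbb R^{n\times n}$ be nonsingular and split into any number of column blocks. For every $b\in\mathbb R^n$, every $\rho>0$ and every starting point $(x^1,\lambda^1)$, the iterates (2) converge to $(A^{-1}b,0)$. The error is $O(kq^{k/2})$ for some $q\in(0,1)$ that depends only on $A$ and its splitting.*

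A run that begins with a positive step is covered as well, by discarding its first iteration.

The only earlier proof that we know is Gao's. It uses the matrix formulation that Sun, Luo and Ye [SLY20] gave for randomly permuted ADMM. It expands a product of two $2n\times2n$ matrices and relates its eigenvalues to those of the block Gauss–Seidel matrix, whose convergence is cited. The last step is written out when that matrix is diagonalizable, and the general case is referred to the method of [SLY20]. Negative dual steps also appear, without alternation, in the nonconvex methods of [SS21].

Our first lemma is classical, and we include its proof for completeness. Viewing a least-squares Gauss–Seidel sweep as a product of projections is standard [BE79, Elf80], and the norm argument is familiar from the method of alternating projections [Hal62, NS06]. The idea of analyzing iterations in pairs comes from [SA25, Gao26]. Our contribution is the two-step identity of Lemma 3, which replaces the spectral analysis. In summary:

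- Over a negative step and the following positive step, the multiplier evolves on its own, by a strict contraction.
- The residual evolves by the same contraction, plus a term that decays with the multiplier.
- The proof uses no external convergence theorem and needs no case distinction.

## 2 Analyzing two iterations of ADMM

All norms are Euclidean or the induced operator norm. Set

$$
r^k:=Ax^k-b,\qquad y^k:=\lambda^k/\rho,\qquad P:=P_m\cdots P_1,
$$

where $P_i$ is the orthogonal projection onto $\operatorname{range}(A_i)^\perp=\ker A_i^\top$.

**Lemma 2.** *We have $\|P\|<1$, and for every $k$,*

$$
r^{k+1}+y^k=P(r^k+y^k). \tag{3}
$$

**Proof.** By (1), updating block $i$ replaces the current vector $v=Ax-b+y^k$ by the shortest vector in $v+\operatorname{range}(A_i)$, which is $P_iv$. Doing this for $i=1,\dots,m$ gives (3).

An orthogonal projection either fixes a vector or strictly shortens it. So if $\|Pv\|\ge\|v\|$, then $P_1,\dots,P_m$ in turn all fix $v$. This means $A^\top v=0$, hence $v=0$. Thus $\|Pv\|<1$ on the unit sphere, and compactness gives $\|P\|<1$. $\square$

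**Lemma 3.** *For every odd $k$,*

$$
y^{k+2}=Py^k,\qquad r^{k+2}=Pr^k+2(P-I)y^k.
$$

**Proof.** The two dual steps are

$$
y^{k+1}=y^k-r^{k+1},\qquad y^{k+2}=y^{k+1}+r^{k+2}. \tag{4}
$$

Using (3) at index $k+1$ in the first line below, and at index $k$ in the second, we obtain

$$
\begin{aligned}
y^{k+2}&=r^{k+2}+y^{k+1}=P(r^{k+1}+y^{k+1})=Py^k,\\
r^{k+2}&=y^{k+2}-y^{k+1}=(P-I)y^k+r^{k+1}=Pr^k+2(P-I)y^k. \qquad\square
\end{aligned}
$$

### 2.1 Proof of Theorem 1

By Lemma 3 and induction on $t\ge1$,

$$
y^{2t+1}=P^ty^1,\qquad r^{2t+1}=P^tr^1+2t\,(P-I)P^{t-1}y^1. \tag{5}
$$

Choose $q\in(0,1)$ with $\|P\|\le q$. Then both vectors in (5) are $O(tq^t)$. By (3) and (4), each even-indexed pair $(r,y)$ is a fixed linear function of the preceding odd-indexed pair, so it obeys the same estimate. Finally, $x^k-A^{-1}b=A^{-1}r^k$ and $\lambda^k=\rho y^k$. $\square$

### 2.2 Final remarks

The proof is complete, and nothing below is needed for it.

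**The spectrum.** With $y^k=0$, the sweep is one block Gauss–Seidel step for $A^\top Ax=A^\top b$. Hence $P=AGA^{-1}$, where $G$ is the Gauss–Seidel iteration matrix. In the coordinates $(r,y)$, Lemma 3 says that two iterations act by

$$
\begin{pmatrix}P&2(P-I)\\0&P\end{pmatrix}.
$$

The eigenvalues of this matrix are those of $G$, with multiplicities doubled. Taking the positive step first reverses the order of the two one-step matrices, which does not change the eigenvalues of their product. This recovers [Gao26, Lemma 3] whether or not $G$ is diagonalizable. The non-diagonalizable case does occur. With three scalar blocks,

$$
A=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix}
\quad\text{gives}\quad
G=\begin{pmatrix}0&-1&0\\0&\tfrac12&-\tfrac12\\0&-\tfrac14&\tfrac14\end{pmatrix},
$$

which has rank two and eigenvalues $0,0,\tfrac34$.

**Speed.** If $\lambda^1=0$, then (3) and (5) give $r^{2t}=r^{2t+1}=P^tr^1$ for $t\ge1$. From this start, the method is exactly block Gauss–Seidel with every second sweep idle. This is consistent with Gao's observation that the negative step alone does not seem to improve typical performance.

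**Other primal steps.** A variant of the argument uses only that the primal step shortens $r+y$ by a fixed factor.

**Proposition 4.** *Let $A$ be square and nonsingular, and let $q\in(0,1)$. Keep the dual step in (2), and choose $x^{k+1}$ by any rule such that $\|r^{k+1}+y^k\|\le q\|r^k+y^k\|$ for all $k$. Then $(x^k,\lambda^k)\to(A^{-1}b,0)$, with error $O(kq^{k/2})$.*

**Proof.** Let $u^k=r^k+y^k$. For odd $k$, (4) gives

$$
u^{k+1}=y^k,\qquad y^{k+2}=r^{k+2}+y^{k+1},\qquad u^{k+2}=(r^{k+1}+y^k)+2(y^{k+2}-y^k).
$$

Hence $\|y^{k+2}\|\le q\|y^k\|$ and $\|u^{k+2}\|\le q\|u^k\|+4\|y^k\|$. By induction,

$$
\|y^{2t+1}\|\le q^t\|y^1\|,\qquad \|u^{2t+1}\|\le q^t\|u^1\|+4tq^{t-1}\|y^1\|.
$$

Since $r^k=u^k-y^k$, this settles the odd indices. The even indices follow from $\|r^{k+1}\|\le\|u^k\|+\|y^k\|$ and $y^{k+1}=y^k-r^{k+1}$ for odd $k$. $\square$

In particular, Theorem 1 remains true if each sweep visits the blocks in its own order, even one chosen adversarially. Lemma 2 applies to each of the $m!$ orders, so a single $q<1$ serves for all of them.
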